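# When Local Sparse Attention Disentangles: A Sharp Distortion Threshold in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention can recover the parameters of a dynamical system from its trajectories by charging a decoder for every latent that it reads. The existing guarantee for this method fixes the pattern of reads on each region of state space. Attention masks, however, also depend on the latents, and training controls them only on average. We determine when minimising the expected number of reads disentangles the parameters. Under the local graphical criterion, and for regular latent densities, the answer depends on the distortion of the learnt representation. It changes at $3+2\sqrt2\approx5.83$, for every number $n\ge2$ of parameters. Below this value every minimiser is disentangled, and the disentanglement error is at most linear in the excess loss. Above it there are exact minimisers that are uniformly close to a $45^\circ$ mixing of the parameters. The main tool is a rigidity estimate for bi-Lipschitz maps whose Jacobian is close to a scaled permutation matrix at most points. Our results also give the sharp constant in a recent counterexample of Kleiner, Müller, Székelyhidi and Xie.

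**Keywords:** causal representation learning, system identification, local causal graphs, geometric rigidity

## 1. Introduction

A learnt simulator is more useful when its latent variables are the physical parameters of the system that it imitates. Baumgartner et al. (2026) propose to obtain such variables from local sparsity: at any moment, each component of the state feels only a few parameters. They give a graphical criterion under which a decoder that is sparsest on each region of state space has disentangled latents. They implement the idea with a transformer that is penalised for its expected number of attention paths (Lei et al., 2025).

The transformer has a freedom that their theory excludes, because its masks depend on the latents as well as on the state. It can cut parameter space into cells and assign parameters to latents differently in each cell. The usual response is that a continuous Jacobian cannot jump between assignments. That response needs a continuous Jacobian and an exactly minimal loss, and training guarantees neither. The difficulty is real: Kleiner et al. (2026) construct a bi-Lipschitz map of a square whose Jacobian is diagonal or anti-diagonal almost everywhere, but which is not element-wise.

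We show that the outcome is decided by *distortion*, the ratio between the largest and smallest stretch of the representation. Cells with different assignments fit together only if they are stretched by very different amounts. We compute the amount exactly, and find that it does not depend on the number of parameters or on the causal graphs. We make three contributions:

- A stable identifiability theorem for the expected edge count with latent-dependent masks, valid in every dimension at distortion below $3+2\sqrt2$.
- A matching construction of entangled exact minimisers at every larger distortion.
- An extension to inexact reconstruction, which holds when the decoder fits the sensitivities of the dynamics and fails when it only fits their values.

## 2. Identifiability under Latent-Dependent Masks

This section states the main result and the geometric theorem behind it. Appendix A collects definitions and Appendix B contains all proofs.

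### 2.1 Problem Setting

The system evolves by
$$x_{t+1}=f(x_t,\theta),\qquad \theta\in\Theta=(-\tfrac12,\tfrac12)^n,\qquad n\ge2 .$$
The state consists of $d$ tokens, each a scalar or a vector describing an object, and $f_a$ is the update of token $a$. The map $f$ is measurable, and is $C^1$ in $\theta$. The parameter has a positive density $p_\theta$. Given $\theta$, let $\mu_\theta$ be the law of the state at a uniformly chosen step of a trajectory. Expectations are over $\theta\sim p_\theta$ and $x\sim\mu_\theta$.

**Assumption 1 (Local Causal Graphs).** The state space is partitioned into regions $\mathcal X_1,\dots,\mathcal X_b$. On $\mathcal X_l$, the update $f_a$ depends on $\theta$ only through the coordinates in a set $\mathrm{Pa}_l(a)$.

**Assumption 2 (Variability).** There is $\gamma>0$ such that the following hold for almost every $\theta$. The law $\mu_\theta$ has a density, and $\mu_\theta(\mathcal X_l)\ge\gamma$ for all $l$. For all $l,a$ and every nonzero vector $u$ supported in $\mathrm{Pa}_l(a)$,
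$$\nabla_\theta f_a(x,\theta)\,u\ne0\quad\text{for }\mu_\theta\text{-almost every }x\in\mathcal X_l .$$

The last condition holds if $\mathcal X_l$ is a connected open set up to a null set, and the functions $x\mapsto\partial_{\theta_i}f_a(x,\theta)$, $i\in\mathrm{Pa}_l(a)$, are analytic and linearly independent on it. It concerns one token at a time, so it allows equal and opposite forces on two objects.

The *local graphical criterion* of Baumgartner et al. (2026) can be written as follows:
$$\text{for all } i\ne i' \text{ there are } l,a \text{ with } i\in\mathrm{Pa}_l(a) \text{ and } i'\notin\mathrm{Pa}_l(a). \tag{1}$$

A *model* consists of a code $\hat\theta=v(\theta)$, where $v:\Theta\to\mathbb R^n$ is bi-Lipschitz, and a measurable decoder $\hat f(x,\hat\theta)$ that is locally Lipschitz in $\hat\theta$. Baumgartner et al. argue from a connectivity assumption that the code does not depend on the initial state. We make this part of the definition. The regions and graphs are unknown to the model.

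**Assumption 3 (Observational Equivalence).** Almost surely, $\hat f(x,v(\theta))=f(x,\theta)$.

**Assumption 4 (Regular Densities).** The functions $\log p_\theta$ and $\log|\det Dv|$ agree almost everywhere with $\Lambda$-Lipschitz functions on $\Theta$.

If the code has density $q$, then $|\det Dv|=p_\theta/(q\circ v)$. Assumption 4 therefore holds, for some $\Lambda$, whenever the parameters and the codes have log-Lipschitz densities, such as a Gaussian restricted to $v(\Theta)$. The parameters need not be independent.

Let $\|\nabla_{\hat\theta}\hat f\|_0$ count the pairs $(a,j)$ with $\partial\hat f_a/\partial\hat\theta_j\ne0$. Each such pair requires an attention path from latent $j$ to token $a$. The *excess loss* and the *distortion* of a model are
$$\varepsilon=\mathbb E\|\nabla_{\hat\theta}\hat f(x,v(\theta))\|_0-\mathbb E\|\nabla_\theta f(x,\theta)\|_0,\qquad \kappa(v)=\operatorname*{ess\,sup}\|Dv\|\cdot\operatorname*{ess\,sup}\|(Dv)^{-1}\| .$$
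Matrix norms are operator norms. We measure disentanglement by the nonlinear MCC score (Definition 2), whose best value is $1$.

### 2.2 Distortion Criterion

Throughout, $\kappa_*=3+2\sqrt2$. Let $R_*$ be the map that rotates each of the coordinate planes $(1,2),(3,4),\dots$ by $45^\circ$, and fixes the last coordinate if $n$ is odd.

**Theorem 1 (Sharp Threshold for Disentanglement).** *Let the system satisfy Assumptions 1 and 2 and criterion (1). Every observationally equivalent model has $\varepsilon\ge0$. Moreover:*

1. *For each $\kappa<\kappa_*$ there is $C=C(n,\kappa,\Lambda)$ such that every model with $\kappa(v)\le\kappa$ that satisfies Assumptions 3 and 4 obeys*
$$1-\mathrm{MCC}(v)\le C\,\varepsilon/\gamma .$$
*If $\varepsilon=0$, then $\hat\theta$ equals $\theta$ up to permutation and element-wise diffeomorphism.*

2. *For each $\kappa>\kappa_*$ and $\eta>0$ there is an observationally equivalent model with*
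$$\varepsilon=0,\qquad \kappa(v)\le\kappa,\qquad \det Dv=1,\qquad \sup_\Theta|v(\theta)-R_*\theta|\le\eta .$$
*If $\theta$ is uniform, its MCC tends to $\lceil n/2\rceil/n$ as $\eta\to0$. The same holds with $v$ of class $C^\infty$ if "$\varepsilon=0$" is replaced by "$\varepsilon$ is arbitrarily small".*

3. *For each $\kappa>\kappa_*$ there is also an observationally equivalent model that is not disentangled, with $\varepsilon=0$, $\kappa(v)\le\kappa$, $\det Dv=1$ and $v(\Theta)=\Theta$.*

For even $n$ and uniform parameters, the worst MCC among minimisers thus drops from $1$ to at most $1/2$ as the allowed distortion crosses $\kappa_*$. Part 3 shows that matching a uniform prior exactly does not move the threshold.

Consider the system $f_a(x,\theta)=x_a+\theta_a$, $a=1,2$. A code made of the sum and difference of the parameters doubles the number of edges, and this is the standard illustration of why sparsity disentangles. Part 2 says that an arbitrarily small change to the values of that code removes all the extra edges. Part 1 says that such a change must raise the distortion to at least $\kappa_*$.

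Part 2 is consistent with classical identifiability. An exact minimiser of class $C^1$ is disentangled at any distortion, by continuity. Above $\kappa_*$ that conclusion is unstable, since it fails for smooth models with arbitrarily small excess loss.

### 2.3 From Local to Global Disentanglement

Sparsity forces $Dv(\theta)$ to be *monomial* for most $\theta$, meaning that it has one nonzero entry in each row and column. The main task is to show that the same permutation occurs at most points. For a signed permutation matrix $P$, put
$$\mathcal M_P=\{\operatorname{diag}(\alpha)P:\alpha\in[1,\kappa]^n\},\qquad \mathcal M=\bigcup_P\mathcal M_P .$$

**Theorem 2 (Rigidity of Monomial Jacobians).** *Let $1\le\kappa<\kappa_*$ and $\Lambda\ge0$. There is $C=C(n,\kappa,\Lambda)$ with the following property. Let $v:\Theta\to\mathbb R^n$ be bi-Lipschitz, let the singular values of $Dv$ lie in $[1,\kappa]$, and let $\log|\det Dv|$ be $\Lambda$-Lipschitz. Then for some $P$,*
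$$\int_\Theta\operatorname{dist}(Dv,\mathcal M_P)\le C\int_\Theta\operatorname{dist}(Dv,\mathcal M).$$
*The condition on the determinant can be dropped if $\kappa^{n-1}<\kappa_*$, and in particular if $n=2$.*

For example, let a volume-preserving map of a cube have a monomial Jacobian almost everywhere, and let the map and its inverse be $L$-Lipschitz. It is element-wise up to permutation if $L<1+\sqrt2$. Our construction shows that it need not be if $L>1+\sqrt2$.

The constant has a geometric origin. Each latent $w=v_j$ comes with a divergence-free field $J$, the corresponding row of the cofactor matrix. Suppose that the determinant is constant and $Dv$ is monomial. After scaling $J$, both $\nabla w$ and $J$ lie on the segment from $s$ to $\kappa s$, for some signed axis vector $s$. Hence $(\nabla w-z)\cdot(J-z)>0$ unless $z$ lies in the ball with that segment as its diameter. The balls on two perpendicular axes are disjoint exactly when
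$$\frac{\kappa+1}{\sqrt2}>\kappa-1,\qquad\text{that is,}\qquad\kappa<3+2\sqrt2 .$$
We turn the gap between these balls into a maximum principle that prevents $\nabla w$ from changing axis.

## 3. Learning Parameters with Inexact Reconstruction

In practice, observational equivalence is replaced by a tolerance on a reconstruction loss. Whether the guarantee survives depends on what that loss measures. Define the *sensitivity error*
$$\delta=\mathbb E\big\|\nabla_{\hat\theta}\hat f(x,v(\theta))\,Dv(\theta)-\nabla_\theta f(x,\theta)\big\| ,$$
and the modulus
$$\omega(\tau)=\mathbb E_\theta\sum_{l,a}\ \sup_u\ \mu_\theta\{x\in\mathcal X_l:|\nabla_\theta f_a(x,\theta)u|<\tau\}.$$
The supremum is over unit vectors supported in $\mathrm{Pa}_l(a)$, and empty parent sets are omitted. The modulus depends only on the system.

**Theorem 3 (Stability under Inexact Reconstruction).** *Let the system be as in Theorem 1, and let $\kappa<\kappa_*$. Then $\omega(\tau)\to0$ as $\tau\to0$. There is $C=C(n,d,\kappa,\Lambda)$ such that every model with $\kappa(v)\le\kappa$ that satisfies Assumption 4 obeys, for all $\tau>0$,*
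$$1-\mathrm{MCC}(v)\le\frac C\gamma\Big(\max(\varepsilon,0)+\omega(\tau)+\sqrt{\delta/\tau}\Big).$$

A tolerance on predicted values alone gives no guarantee, even at distortion $1$.

**Proposition 1 (Fitting Values Is Not Enough).** *Let Assumptions 1 and 2 hold, let the tokens be scalars, and let $f$ be Lipschitz in $\theta$ uniformly in $x$. For every bi-Lipschitz $v$ and every $\eta>0$, there is a decoder with error at most $\eta$ in each token and with $\varepsilon\le0$. Its Lipschitz constant in $\hat\theta$ does not depend on $\eta$.*

## 4. Related Works

Treating system parameters as a causal representation follows Yao et al. (2024). Identifiability through sparse mechanisms or Jacobians was developed by Lachapelle et al. (2022, 2024) and Zheng et al. (2022), and Zheng et al. (2026) study recovery from perturbed Jacobians. Baumgartner et al. (2026) carry mechanism sparsity over to state-dependent graphs. Our Lemma 1 is the counting argument from this literature, applied at one parameter value at a time.

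Passing from local to global disentanglement by continuity of the Jacobian is common (Brady et al., 2023; Lachapelle et al., 2023; Matthes et al., 2025). Buchholz and Schölkopf (2024) obtain robust identifiability for mixings that are close to isometries, using the rigidity theorem of Friesecke et al. (2002). Theorem 2 needs no continuity of the Jacobian and holds far from isometries.

The closest mathematical work is that of Kleiner et al. (2024, 2026). They ask whether a map whose differential preserves or swaps two factors, exactly or approximately, must split as a product. They prove rigidity for two factors of dimension at least two, and give an area-preserving bi-Lipschitz counterexample for two scalar factors. The existence of such a map is their result. Scalar factors are the case that matters for physical parameters. To our knowledge, the threshold, the rigidity estimate up to it in every dimension, and the counterexamples down to it are new.

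Theorem 2 is a multi-well estimate in the sense of Chaudhuri and Müller (2004). That qualitative incompatibility of wells yields such estimates is known from De Lellis and Székelyhidi (2006) and Ball and James (2015). The difficulty is to prove incompatibility. General criteria are available for $2\times2$ matrices (Faraco and Székelyhidi, 2008; Kirchheim and Székelyhidi, 2008), but they rely on planar arguments. We instead combine a div–curl identity (Tartar, 1979) with comparison with cones (Crandall et al., 2001).

Our construction uses convex integration with a determinant constraint (Müller and Šverák, 1999), cyclic splittings of the kind introduced by Tartar (1993), and a pasting argument (Arbieto and Matheus, 2007). We prove the versions that we need. The new ingredient is an explicit set of matrices that reaches the threshold.

## 5. Conclusion

When attention masks may depend on the latents, a graphical criterion alone does not decide whether sparsity disentangles. The conditioning of the representation matters too. Below distortion $3+2\sqrt2$, the expected edge count controls the disentanglement error linearly. Above it, the same loss has strongly entangled global minimisers.

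**Limitations and future work.** We do not decide the endpoint $\kappa=\kappa_*$, or whether the determinant condition can be removed for $n\ge3$ without lowering the threshold. The constant $C$ comes from a compactness argument and is not explicit. We assume a known latent dimension and a code that does not depend on the initial state. Distortion is measured against the true parameters, so enforcing a bound on it needs some knowledge of the system's conditioning. Finally, the entangled models use increasingly many cells as $\varepsilon\to0$. They describe the objective, and we do not claim that gradient descent on a fixed architecture finds them.

## Appendix A. Useful Definitions

**Definition 1 (Disentanglement).** A map $v$ is *disentangled* if there is a permutation $\pi$ such that each $v_j$ is a function of $\theta_{\pi(j)}$ alone.

**Definition 2 (MCC).**
$$\mathrm{MCC}(v)=\frac1n\sum_i\max_j\frac{\operatorname{Var}\mathbb E[\theta_i\mid v_j(\theta)]}{\operatorname{Var}\theta_i}.$$
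This is the population version of the score used by Baumgartner et al. (2026).

**Definition 3 (Pairs and Their Defect).** Fix $\kappa>1$. Let $S=\{\pm e_1,\dots,\pm e_n\}$, and put $I_s=\{\alpha s:1\le\alpha\le\kappa\}$ for $s\in S$. A *pair* on an open set consists of a Lipschitz function $w$ and a measurable vector field $J$ with $|\nabla w|\le\kappa$, $|J|\le\kappa$ and $\operatorname{div}J=0$ in distributions. Its *defect* is the function
$$D=\operatorname{dist}\Big((\nabla w,J),\ \bigcup_{s\in S}I_s\times I_s\Big).$$
A *vanishing sequence* with limit $w$ is a sequence of pairs $(w_k,J_k)$ with $\int D_k\to0$ and $w_k\to w$ uniformly.

**Definition 4 (Touching Slope).** A vector $z$ is a *touching slope* of $w$ if there are an interior point $y_0$ and a function $\varphi$, of class $C^2$ near $y_0$, such that $\nabla\varphi(y_0)=z$ and $w-\varphi$ has a local maximum or minimum at $y_0$.

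Besides basic measure theory, we use three classical facts.

- The centred maximal function satisfies $|\{MD>t\}|\le C_n\|D\|_{L^1}/t$. Functions are extended by zero when it is applied.
- The rows of the cofactor matrix of a Lipschitz map are divergence-free in distributions.
- The Jacobian determinant of a bi-Lipschitz map of a connected open set has the same sign almost everywhere.

## Appendix B. Formal Proofs and Derivation of the Distortion Criterion

Section B.1 reduces the loss to a property of $Dv$. Sections B.2 and B.3 prove rigidity, and Section B.4 builds the counterexamples. Section B.5 assembles Theorem 1, and Section B.6 treats inexact reconstruction. Auxiliary notation is local to each section.

### B.1 Counting Edges

**Lemma 1 (Excess Loss).** *Under Assumptions 1–3 and criterion (1),*
$$\gamma\,\mathbb P(Dv\text{ is not monomial})\le\varepsilon\le dn\,\mathbb P(Dv\text{ is not monomial}).$$

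*Proof.* The variables $(x,\theta)$ have a joint density. For almost every $x$, the locally Lipschitz functions $\hat f(x,v(\cdot))$ and $f(x,\cdot)$ agree almost everywhere on the set where that density is positive. Their derivatives therefore agree almost everywhere on that set. So almost surely $\nabla_{\hat\theta}\hat f=(\nabla_\theta f)R$, where $R=Dv(\theta)^{-1}$.

For $I\subseteq\{1,\dots,n\}$, put
$$N_\theta(I)=\sum_l\mu_\theta(\mathcal X_l)\,\#\{a:\mathrm{Pa}_l(a)\cap I\ne\emptyset\}.$$
Let $I_j$ be the support of column $j$ of $R$. By Assumption 2, the expected count given $\theta$ is $\sum_jN_\theta(I_j)$ for the model and $\sum_iN_\theta(\{i\})$ for the system. Criterion (1) gives
$$N_\theta(I)\ge N_\theta(\{i'\})+\gamma\qquad\text{if } i'\in I\text{ and }|I|\ge2. \tag{2}$$
Since $\det R\ne0$, some permutation $\pi$ has $\pi(j)\in I_j$ for all $j$. The two counts are thus equal when $R$ is monomial. Otherwise their difference lies between $\gamma$ and $dn$. ∎

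### B.2 Rigidity of a Single Latent

Fix $1<\kappa<\kappa_*$ and put
$$c=\frac{\kappa+1}2,\qquad\rho_0=\frac{\kappa-1}2,\qquad\rho=\frac c{\sqrt2},\qquad\lambda=\frac{\rho-\rho_0}2 .$$
The condition $\kappa<\kappa_*$ says exactly that $\lambda>0$. Let $B_s$ be the closed ball with centre $cs$ and radius $\rho_0$, so that $I_s$ is a diameter of $B_s$. Distinct centres are at least $2\rho$ apart. Hence
$$|z-cs|\le\rho-2\lambda\ \text{ on }B_s,\qquad |z-cs|\ge\rho+2\lambda\ \text{ on }B_{s'}\text{ for }s'\ne s. \tag{3}$$

**Lemma 2 (Maximum Principle).** *Every touching slope of the limit of a vanishing sequence lies in $\bigcup_sB_s$.*

*Proof.* Replacing $(w_k,J_k)$ by $(-w_k,-J_k)$ exchanges maxima and minima. So suppose that $w-\varphi$ has a local maximum at $y_0$ and that $\nabla\varphi(y_0)\notin\bigcup_sB_s$. Add $|y-y_0|^2$ and a constant to $\varphi$. On a small closed ball $U$ about $y_0$, we then have $w-\varphi\le-|y-y_0|^2$ with equality at $y_0$, and $\nabla\varphi(U)$ is disjoint from $\bigcup_sB_s$.

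For $\alpha,\beta\in[1,\kappa]$, the set $\{z:(\alpha s-z)\cdot(\beta s-z)\le0\}$ is the ball with diameter $[\alpha s,\beta s]$, which lies in $B_s$. By compactness there is $m>0$ such that this product is at least $m$ for all $z\in\nabla\varphi(U)$ and all $s,\alpha,\beta$. The product is Lipschitz on bounded sets, so
$$(\nabla w_k-\nabla\varphi)\cdot(J_k-\nabla\varphi)\ge m-CD_k\quad\text{almost everywhere on }U .$$

Choose $t>0$ such that $2t$ is less than the squared radius of $U$ and $2t\max_U|\Delta\varphi|\le m/2$. Put $\psi_k=(w_k-\varphi+t)_+$ on $U$. Once $|w_k-w|<t/2$, this function has compact support in the interior of $U$, is at most $2t$, and is positive on $V=B(y_0,\sqrt{t/2})$. Since $\operatorname{div}J_k=0$,
$$\int_{\{\psi_k>0\}}(m-CD_k)\le\int\nabla\psi_k\cdot(J_k-\nabla\varphi)=\int\psi_k\,\Delta\varphi\le\frac m2\,|\{\psi_k>0\}| .$$
Thus $m|V|/2\le C\int D_k\to0$, a contradiction. ∎

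We compare $w$ with cones through the quantity
$$\sigma_s(w;y,r)=\max_{|e|=1}\Big(\frac{w(y+re)-w(y)}r-c\,s\cdot e\Big).$$
If $w$ is differentiable at $y$, it tends to $|\nabla w(y)-cs|$ as $r\to0$.

**Lemma 3 (Comparison with Cones).** *There is $\delta_0=\delta_0(n,\kappa)>0$ with the following property. If a pair on $B(y,r)$ has average defect at most $\delta_0$ and $\sigma_s(w;y,r)\le\rho$, then $\sigma_s(w;y,r/2)\le\rho$.*

*Proof.* Suppose not. Rescaling and the Arzelà–Ascoli theorem give some $s$ and a vanishing sequence on the unit ball whose limit has the following properties. The function $\tilde w(y)=w(y)-cs\cdot y$ vanishes at $0$, is at most $\rho$ on $|y|=1$, and is at least $\rho/2$ somewhere on $|y|=1/2$.

Let $h(t)=\rho t-\lambda t(1-t)$. Then $\tilde w(y)-h(|y|)$ has a positive maximum, attained at a point with $0<|y|<1$. So $z=cs+h'(|y|)\,y/|y|$ is a touching slope of $w$. But $|z-cs|\in[\rho-\lambda,\rho+\lambda]$, which contradicts (3) and Lemma 2. ∎

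The bound $\rho$ is the same in the hypothesis and the conclusion, so the lemma can be iterated without accumulating error.

**Lemma 4 (Local Selection of an Axis).** *Take a vanishing sequence on $\Omega$ with limit $w$. Suppose that $\overline B(y_0,r)\subset\Omega$ and $\sigma_s(w;y_0,r)<\rho$. Then $\operatorname{dist}(\nabla w_k,I_s)\to0$ in $L^1(V)$ for some ball $V$ about $y_0$, and $\nabla w\in I_s$ almost everywhere on $V$.*

*Proof.* By continuity and uniform convergence, there is a ball $V$ about $y_0$ such that $\overline B(y,r)\subset\Omega$ and $\sigma_s(w_k;y,r)\le\rho$ for all $y\in V$ and all large $k$.

Let $y\in V$ be a point where $w_k$ is differentiable, $MD_k(y)\le\delta_0$ and $D_k(y)<2\lambda$. The measure of the remaining points tends to zero. Iterating Lemma 3 gives $\sigma_s(w_k;y,2^{-i}r)\le\rho$ for all $i$, and hence $|\nabla w_k(y)-cs|\le\rho$. The vector $\nabla w_k(y)$ is within $D_k(y)$ of some $I_{s'}$, and (3) forces $s'=s$.

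The gradients are bounded, so the $L^1$ convergence follows. The last claim holds because $I_s$ is closed and convex, and $\nabla w_k\to\nabla w$ weakly. ∎

**Lemma 5 (Global Selection of an Axis).** *For every vanishing sequence on a ball $\Omega$, there is $s\in S$ with $\operatorname{dist}(\nabla w_k,I_s)\to0$ in $L^1(\Omega)$.*

*Proof.* We shrink the balls of Lemma 2 to segments, and then separate the segments by a slab.

*Step 1: every touching slope lies in $\bigcup_sI_s$.* By symmetry, consider a local maximum of $w-\varphi$ at $y_0$, with slope $z$. Lemma 2 gives $z\in B_s$ for some $s$, so $\sigma_s(w;y_0,r)\le\rho_0+O(r)<\rho$ for small $r$. By Lemma 4, $\nabla w\in I_s$ almost everywhere near $y_0$. Hence, for every vector $e$ and small $t>0$,
$$\varphi(y_0+te)-\varphi(y_0)\ge w(y_0+te)-w(y_0)\ge t\min_{z'\in I_s}z'\cdot e .$$
So $z\cdot e\ge\min_{z'\in I_s}z'\cdot e$ for all $e$, which implies $z\in I_s$.

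*Step 2: $\nabla w(y_0)\in\bigcup_sI_s$ wherever $w$ is differentiable.* Fix $\eta>0$. For small $r$, the function
$$w(y)-\nabla w(y_0)\cdot(y-y_0)-\eta|y-y_0|^2/r$$
is smaller on $\partial B(y_0,r)$ than at $y_0$. Its interior maximum gives a touching slope within $2\eta$ of $\nabla w(y_0)$. Apply Step 1 and let $\eta\to0$.

Fix one such point, and let $s$ satisfy $\nabla w(y_0)\in I_s$. By Lemma 4, $\nabla w\in I_s$ almost everywhere on a ball $V$ about it.

*Step 3: the axis does not change.* The quotient $q(y,t)=(w(y+ts)-w(y))/t$ is continuous on the convex set $\{(y,t):t>0,\ y\in\Omega,\ y+ts\in\Omega\}$. It is at least $1$ for segments inside $V$. We claim that it never equals $1/2$.

Suppose that $q(y,t)=1/2$, and first that $w(y+ts/2)-w(y)\ge t/4$. Put $h(\tau)=\tau/2-\tau(t-\tau)/(4t)$. Take a thin closed cylinder in $\Omega$, consisting of points $y+\tau s+y_\perp$ with $0\le\tau\le t$ and $y_\perp\perp s$. On it, consider
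$$F=w(y+\tau s+y_\perp)-w(y)-h(\tau)-N|y_\perp|^2 .$$
At the centre of the cylinder $F\ge t/16$. On the two ends $F\le\kappa|y_\perp|-N|y_\perp|^2\le\kappa^2/(4N)$. On the lateral boundary $F\to-\infty$ uniformly as $N\to\infty$. For large $N$ the maximum is therefore interior, and it gives a touching slope with $z\cdot s=h'(\tau)\in[\frac14,\frac34]$. This is impossible, since Step 1 gives $z\cdot s=0$ or $|z\cdot s|\ge1$.

If $w(y+ts/2)-w(y)<t/4$, reverse the signs of the terms $\tau(t-\tau)/(4t)$ and $N|y_\perp|^2$ and take a minimum. This proves the claim.

By connectedness $q>1/2$ everywhere. With Step 2, this gives $\nabla w\in I_s$ almost everywhere in $\Omega$. Then $\sigma_s(w;y,r)\le\rho_0$ for every closed ball in $\Omega$, so Lemma 4 applies near every point. As the gradients are bounded, the convergence holds in $L^1(\Omega)$. ∎

For a pair, let $E_s=\{\operatorname{dist}(\nabla w,I_s)\le\frac14\}$. These sets are disjoint, because distinct segments $I_s$ are at least $\sqrt2$ apart.

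**Lemma 6 (Linear Estimate).** *There is $C=C(n,\kappa)$ such that every pair on a cube $Q$ has some $s$ with $|Q\setminus E_s|\le C\int_QD$.*

*Proof.* Lemma 5, rescaling and the Arzelà–Ascoli theorem give $\delta_1\in(0,\frac14)$ with the following property. If the average defect on a ball is at most $\delta_1$, then some $E_s$ fills at least two thirds of that ball. Call this $s$ the ball's majority axis.

By scaling, take $Q=\Theta$. For $y\in Q$ and $0<t\le1$, let $U_t=B((1-t)y,t/2)$. This ball lies in $Q$ by convexity, and it lies in $B(y,t(1+\sqrt n)/2)$.

Suppose that $MD(y)\le\delta_2:=\delta_1(1+\sqrt n)^{-n}$. Then every $U_t$ has a majority axis. The proportion of $U_t$ filled by each $E_s$ is continuous in $t$, so this axis is constant in $t$. It is thus the majority axis $s_0$ of $U_1=B(0,\frac12)$, which does not depend on $y$.

Almost every such $y$ has $D(y)\le\delta_2$, so it belongs to some $E_s$ and is a density point of that set. Letting $t\to0$ shows that $s=s_0$. Therefore
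$$|Q\setminus E_{s_0}|\le|\{MD>\delta_2\}|\le C\int_QD .$$
If no $y\in Q$ has $MD(y)\le\delta_2$, the same bound holds for any $s_0$. ∎

### B.3 Proof of Theorem 2

Let $e=\int_\Theta\operatorname{dist}(Dv,\mathcal M)$. Since $\operatorname{dist}(Dv,\mathcal M_P)\le2\kappa$, we may assume that $e$ is smaller than any fixed constant depending on $n,\kappa,\Lambda$.

**Step 1.** Choose $\kappa'\in(\kappa,\kappa_*)$ and an integer $N\ge2$ with $\exp(2\Lambda\sqrt n/N)\le\kappa'/\kappa$. Divide $\Theta$ into a grid of spacing $1/N$, and consider its subcubes $Q$ of side $2/N$. Let $\Delta_Q$ be the essential infimum of $|\det Dv|$ on $Q$. For each $j$, put
$$w=v_j,\qquad J=\frac{\kappa\,|\det Dv|}{\Delta_Q}\,(Dv)^{-1}e_j .$$
The determinant has constant sign, so $J$ is a constant multiple of a cofactor row and is divergence-free. The scalar factor lies in $[\kappa,\kappa']$. Hence $(w,J)$ is a pair on $Q$ for the constant $\kappa'$.

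If $Y\in\mathcal M$ has $j$th row $\alpha s$, then $Y^{-1}e_j=s/\alpha$. Multiplying this vector by the scalar factor gives a multiple of $s$ with length in $[1,\kappa']$. Also $\|(Dv)^{-1}-Y^{-1}\|\le\|Dv-Y\|$. The defect therefore satisfies $D\le C\operatorname{dist}(Dv,\mathcal M)$.

**Step 2.** Lemma 6 assigns an axis to $v_j$ on each $Q$, with an exceptional set of measure at most $Ce$. Neighbouring subcubes share half of their volume, so their axes agree when $e$ is small. We obtain axes $s_1,\dots,s_n$ such that $\operatorname{dist}(\nabla v_j,I_{s_j})\le\frac14$ for all $j$, outside a set $Z$ of measure at most $Ce$. Add to $Z$ the points where $\operatorname{dist}(Dv,\mathcal M)>\frac14$.

**Step 3.** Outside $Z$, a nearest matrix $Y\in\mathcal M$ has its $j$th row within $\frac12$ of $I_{s_j}$, and hence in $I_{s_j}$. Such points exist, so the $s_j$ are the rows of a signed permutation matrix $P$. Thus $\operatorname{dist}(Dv,\mathcal M_P)=\operatorname{dist}(Dv,\mathcal M)$ outside $Z$, while $Z$ contributes at most $2\kappa|Z|\le Ce$ to the integral.

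**Step 4.** If $\kappa^{n-1}<\kappa_*$, choose $\kappa'\in(\kappa^{n-1},\kappa_*)$ and use $J=|\det Dv|\,(Dv)^{-1}e_j$ on all of $\Theta$. Then $|J|\le\kappa^{n-1}$. For $Y\in\mathcal M$, the corresponding vector is $s$ times a product of $n-1$ numbers in $[1,\kappa]$. Again $D\le C\operatorname{dist}(Dv,\mathcal M)$, and we conclude in the same way, with no condition on the determinant. ∎

### B.4 Construction of Entangled Minimisers

We work in the plane, with the group $SL_2$ of matrices of determinant $1$. Fix $\kappa>\kappa_*$, and put $\ell=\frac12\log\kappa$ and $\ell_*=\log(1+\sqrt2)$. Then $\ell>\ell_*$ and $\sinh\ell_*=1$. For $g>0$ and real $\xi,\zeta$, let
$$X(g,\xi,\zeta)=\begin{pmatrix}e^{\xi}/\cosh g&-e^{\zeta}\tanh g\\ e^{-\zeta}\tanh g&e^{-\xi}/\cosh g\end{pmatrix}.$$
We also allow a sign change of the two diagonal entries, and independently of the two off-diagonal entries. This gives exactly the matrices of $SL_2$ whose diagonal entries have product in $(0,1)$. They form an open subset of $SL_2$, on which $g,\xi,\zeta$ are continuous functions.

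These coordinates have two useful properties. First, with $t=\tanh g$,
$$X(g,\xi_0\pm g,\zeta)=\begin{pmatrix}e^{\xi_0}(1\pm t)&-e^{\zeta}t\\ e^{-\zeta}t&e^{-\xi_0}(1\mp t)\end{pmatrix}. \tag{4}$$
This is a straight line in $SL_2$ that passes through a diagonal matrix at $t=0$. Second, let $T$ be the rotation by $90^\circ$. Right multiplication by $T$ acts on the coordinates by
$$(g,\xi,\zeta)\mapsto(g',\zeta,\xi),\qquad\sinh g\,\sinh g'=1. \tag{5}$$
In particular, $g'<\ell_*$ exactly when $g>\ell_*$.

Let $\mathcal D$ consist of these matrices, with all choices of sign, that satisfy
$$g+|\xi|<\ell\qquad\text{and}\qquad\ell_*+|\zeta|<\ell .$$
Let $\mathcal W$ be the union of all closed segments in $SL_2$, including single points, whose endpoints lie in $\mathcal D\cup\mathcal DT$. Since $T^2=-I$, we have $\mathcal WT=\mathcal W$.

**Lemma 7 (Admissible Matrices).** *The set $\mathcal W$ is open in $SL_2$. It contains all rotations, and $\pm\operatorname{diag}(e^{\xi_0},e^{-\xi_0})$ for $|\xi_0|<\ell$. Every $X\in\mathcal W$ has $\|X\|=\|X^{-1}\|<\sqrt\kappa$.*

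*Proof.* The set $\mathcal D\cup\mathcal DT$ is open. If $X\in[A,B]$ and $Y\in SL_2$ is close to $X$, then $Y\in[YX^{-1}A,YX^{-1}B]$. So $\mathcal W$ is open.

For the diagonal matrices, use (4) with $\zeta=0$ and $t$ in a small interval about $0$. Both endpoints lie in $\mathcal D$. This also covers $\pm I$ and $\pm T$. Every other rotation has $\xi=\zeta=0$ and $\min(g,g')\le\ell_*$, so it lies in $\mathcal D\cup\mathcal DT$.

On $\mathcal D$, the squared Frobenius norm is
$$\|X\|^2+\|X\|^{-2}=2\cosh(2\xi)/\cosh^2g+2\cosh(2\zeta)\tanh^2g<2\cosh(2\ell).$$
Thus $\|X\|<e^\ell$. The bound passes to $\mathcal DT$, and to $\mathcal W$ by convexity of the norm. ∎

Let $X\in\mathcal W$ and let $U$ be a bounded open set. Call $\phi$ *admissible for $X$ in $U$* if it is a smooth area-preserving diffeomorphism of $\mathbb R^2$, equals the identity outside a compact subset of $U$, and satisfies $X\,D\phi\in\mathcal W$ everywhere.

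**Lemma 8 (Lamination).** *Let $[A,B]\subset\mathcal W$ and $X=\lambda A+(1-\lambda)B$, with $A\ne B$ and $0<\lambda<1$. For every bounded open $U$ and $\eta>0$, there is an admissible $\phi$ such that $X\,D\phi$ equals $A$ and $B$ on open subsets of $U$ of measure at least $(1-\eta)\lambda|U|$ and $(1-\eta)(1-\lambda)|U|$, respectively.*

*Proof.* Put $N=X^{-1}(A-B)$. Since $\det(I+tN)=1$ on an interval, $N$ is nilpotent. In suitably rotated coordinates, $N=\nu e_2e_1^\top$. We have $A=X(I+(1-\lambda)N)$ and $B=X(I-\lambda N)$.

Choose a smooth $1$-periodic function $G$ with $-\lambda\le G''\le1-\lambda$, such that $G''$ equals $1-\lambda$ and $-\lambda$ on intervals of length nearly $\lambda$ and $1-\lambda$. Choose $\chi\in C_c^\infty(U;[0,1])$ equal to $1$ near a compact set $K$ that fills nearly all of $U$. For small $h>0$, put
$$H(y)=\nu h^2\chi(y)\,G(y_1/h),$$
and let $\phi$ be the time-one flow of $b=(-\partial_2H,\partial_1H)$. It preserves area.

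We have $b_1=O(h^2)$, $b_2=O(h)$ and $Db=\chi(y)G''(y_1/h)N+O(h)$. Along the flow, both $y$ and $y_1/h$ change by $O(h)$. Since $N^2=0$, the variational equation gives
$$D\phi(y)=I+\chi(y)G''(y_1/h)N+O(h).$$
So $X\,D\phi$ lies in $SL_2$ within $O(h)$ of $[A,B]$, and hence in $\mathcal W$ for small $h$. Near $K$ the flow is exactly $\phi(y)=y+\nu hG'(y_1/h)e_2$, and the error term vanishes. The strips where $G''(y_1/h)$ is extremal equidistribute as $h\to0$, which gives the stated measures. ∎

Call a point *good* for a map if its Jacobian is constant and monomial near that point. For $X\in\mathcal W$, let $\Gamma(X)\in[0,1]$ be the infimum, over admissible $\phi$ in the unit disc, of the proportion of that disc that is not good for $X\phi$. By placing rescaled copies in finitely many disjoint discs, we can approach the proportion $\Gamma(X)$ in any bounded open set.

**Lemma 9 (Splitting into Monomial Matrices).** *$\Gamma=0$ on $\mathcal W$.*

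*Proof.* Clearly $\Gamma$ vanishes on the monomial matrices in $\mathcal W$. Replacing $\phi$ by $T^{-1}\circ\phi\circ T$ shows that $\Gamma(XT)=\Gamma(X)$. Moreover, $\Gamma$ is convex on segments contained in $\mathcal W$. To see this, precompose the map of Lemma 8 with nearly optimal admissible maps for $A$ and $B$, supported where $X\,D\phi$ equals $A$ and $B$.

Fix $\ell_1\in(\ell_*,\ell)$, and let $X\in\mathcal D$ have coordinates $(g,\xi,\zeta)$. Choose $g_1\in[\ell_1,\ell)$ with $g_1>g+|\xi|$, and put $g_2=(g_1+g-\xi)/2$. Then $g<g_2<g_1$. Keeping the signs of $X$, define
$$X_2=X(g_2,\,g_1-g_2,\,\zeta),\qquad X_1=X(g_1,\,0,\,\zeta).$$
By (4) with the upper sign, $X$ lies on a segment from a diagonal matrix to $X_2$. By (4) with the lower sign, $X_2$ lies on a segment from a diagonal matrix to $X_1$. Along each segment, $g+|\xi|$ is nondecreasing and ends at $g_1<\ell$. So both segments lie in $\mathcal W$, including their diagonal endpoints, by Lemma 7. Convexity gives
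$$\Gamma(X)\le\frac{\tanh g}{\tanh g_2}\,\Gamma(X_2)\le\frac{\tanh g}{\tanh g_1}\,\Gamma(X_1).$$

By (5), $X_1T$ has coordinates $(g_1',\zeta,0)$ with $g_1'<\ell_*$, so it belongs to $\mathcal D$. Let $\bar\Gamma$ be the supremum of $\Gamma$ over the matrices in $\mathcal D$ with $g<\ell_*$. We have shown that
$$\Gamma(X)\le\frac{\tanh g}{\tanh\ell_1}\,\bar\Gamma\qquad\text{for all }X\in\mathcal D .$$
Hence $\bar\Gamma\le(\tanh\ell_*/\tanh\ell_1)\,\bar\Gamma$, which forces $\bar\Gamma=0$. So $\Gamma$ vanishes on $\mathcal D$ and $\mathcal DT$, and by convexity on $\mathcal W$. ∎

**Lemma 10 (Exact Solutions).** *Let $Q=(-\frac12,\frac12)^2$ and $\eta>0$. Let $u$ be a smooth area-preserving diffeomorphism of $\mathbb R^2$ with $Du\in\mathcal W$ everywhere. There are diffeomorphisms $u_k$ with the same properties, equal to $u$ outside $Q$ and within $\eta$ of $u$, whose good points fill a proportion of $Q$ that tends to $1$. They converge uniformly to an area-preserving homeomorphism $v$ for which almost every point of $Q$ is good. All of these maps and their inverses are $\sqrt\kappa$-Lipschitz, and all map $Q$ onto $u(Q)$.*

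*Proof.* *Step 1: making the map affine on a small disc.* Fix $y_0$ and let $X=Du(y_0)$. Put
$$F_r(y)=X^{-1}\big(u(y_0+ry)-u(y_0)\big)/r,\qquad F_0=\mathrm{id}.$$
These are area-preserving diffeomorphisms, jointly smooth in $(r,y)$. The isotopy $F_{tr}^{-1}$, $0\le t\le1$, is generated by a divergence-free field that is $O(r)$ in $C^2(\overline B(0,2))$. Take its Hamiltonian vanishing at $0$, and multiply it by a cutoff that equals $1$ on $B(0,\frac32)$ and is supported in $B(0,2)$. For small $r$, the resulting time-one flow is $O(r)$-close to the identity in $C^1$ and equals $F_r^{-1}$ on $B(0,1)$.

Rescale this flow and precompose $u$ with it. The new map is affine with Jacobian $X$ on $B(y_0,r)$ and is unchanged outside $B(y_0,2r)$. Its Jacobian lies in $\mathcal W$ if $r$ is small. By Lemma 9, a further precomposition makes half of $B(y_0,r)$ good, which is one eighth of $B(y_0,2r)$.

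*Step 2: one round.* Let $U\subseteq Q$ be open. By Vitali's theorem, finitely many disjoint and arbitrarily small discs $B(y_0,2r)$ of this kind, with closures in $U$, cover half of $U$. Precomposing with a map supported in those discs changes $u$ by as little as we wish in the uniform norm. Afterwards, the good set contains a finite union of closed discs in $U$ of measure at least $|U|/20$.

*Step 3: iteration.* Start with $u_0=u$ and $U_0=Q$. Apply Step 2 to $u_k$ on $U_k$ to obtain $u_{k+1}$, with $\sup|u_{k+1}-u_k|\le2^{-k-1}\eta$. Remove the new closed discs from $U_k$ to obtain $U_{k+1}$. Then $|U_k|\le(19/20)^k$.

By Lemma 7, each $u_k$ and its inverse are $\sqrt\kappa$-Lipschitz on $\mathbb R^2$. Both sequences converge uniformly, so the limit $v$ is a homeomorphism with the same bounds. All the maps equal $u$ outside $Q$, and therefore send $Q$ onto $u(Q)$. A removed disc is never modified again. So almost every point of $Q$ is good for $v$, and $\det Dv=1$ almost everywhere. ∎

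### B.5 Proof of Theorem 1

**Step 1.** Lemma 1 gives $\varepsilon\ge0$. For part 1, multiply the code by a constant so that the singular values of $Dv$ lie in $[1,\kappa]$. This changes neither the assumptions nor the conclusions. The density $p_\theta$ lies between $e^{-\Lambda\sqrt n}$ and $e^{\Lambda\sqrt n}$. Lemma 1 and Theorem 2 therefore give a matrix $P$ with
$$e:=\int_\Theta\operatorname{dist}(Dv,\mathcal M_P)\le C\varepsilon/\gamma .$$

**Step 2.** Fix $i$, and let row $j$ of $P$ be $\pm e_i$. Changing the sign of $v_j$ if needed, assume that it is $e_i$. Let $\bar v(t)$ be the average of $v_j$ over the slice $\{\theta_i=t\}$. The Poincaré inequality on slices and Jensen's inequality give
$$\int_\Theta|v_j-\bar v(\theta_i)|\le\sum_{k\ne i}\int_\Theta|\partial_kv_j|\le ne,\qquad\int_{-1/2}^{1/2}(1-\bar v')_+\le e .$$
Put $m(t)=\bar v(t)+\int_{-1/2}^t(1-\bar v')_+$. Then $m'\ge1$ and $|m-\bar v|\le e$. Its inverse, extended by constants, is a $1$-Lipschitz function $g:\mathbb R\to[-\frac12,\frac12]$, and
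$$|g(v_j)-\theta_i|\le\min\big(1,\ |v_j-m(\theta_i)|\big).$$
Thus $\mathbb E(\theta_i-g(v_j))^2\le Ce$. The conditional expectation of $\theta_i$ given $v_j$ predicts at least as well as $g(v_j)$, and $\operatorname{Var}\theta_i$ is bounded below. This proves the bound on the MCC.

**Step 3.** If $\varepsilon=0$, then $e=0$, and each $v_j$ is a monotone bi-Lipschitz function of a single coordinate. So $\log|\det Dv|$ is the sum of the logarithms of their absolute derivatives. Averaging over all coordinates but one shows that each of these logarithms is Lipschitz. Each $v_j$ is therefore a $C^1$ diffeomorphism of its coordinate. This completes part 1.

**Step 4.** For part 2, apply Lemma 10 to the rotation by $45^\circ$, which lies in $\mathcal W$ by Lemma 7. Use tolerance $\eta/\sqrt n$. Let $v$ act by the resulting map on each of the planes $(1,2),(3,4),\dots$, and by the identity on any remaining coordinate. Take the decoder $\hat f(x,\hat\theta)=f(x,v^{-1}(\hat\theta))$. Then $\kappa(v)\le\kappa$, $\det Dv=1$ and $\sup|v-R_*|\le\eta$, and Lemma 1 gives $\varepsilon=0$. Using the maps $u_k$ instead gives smooth codes with $\varepsilon\to0$.

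**Step 5.** Let $\theta$ be uniform. For all these models, $\hat\theta$ is uniform on the same set $R_*\Theta$, and $|\theta-R_*^{-1}\hat\theta|\le\eta$. Conditional expectation is a contraction in $L^2$, so $\mathrm{MCC}(v)\to\mathrm{MCC}(R_*)$ as $\eta\to0$. By symmetry,
$$\mathbb E[\theta_1\mid\theta_1\pm\theta_2]=(\theta_1\pm\theta_2)/2 .$$
Each paired coordinate therefore scores $\frac12$, and an unpaired coordinate scores $1$. Hence $\mathrm{MCC}(R_*)=\lceil n/2\rceil/n$.

**Step 6.** For part 3, let $u$ rotate each circle $|y|=r$ by a smooth angle $\vartheta(r)$, equal to $\pi/4$ near $r=0$ and to $0$ for $r\ge\frac13$. Since $\int_0^{1/3}dr/r$ diverges, we can make $\sup|r\vartheta'(r)|$ as small as we wish. The matrix $Du$ is within that distance of a rotation, so $Du\in\mathcal W$ by Lemma 7 and compactness of the rotations.

The map $u$ preserves area, maps $Q$ onto itself, and is not disentangled. Maps of the form in Definition 1 are closed under uniform limits. So Lemma 10 with a small tolerance gives a map $v$ that is not disentangled. Extend it by the identity in the other coordinates, and use the decoder of Step 4. ∎

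### B.6 Extension to Inexact Reconstruction

*Proof of Theorem 3.* Fix $l,a$ and a value of $\theta$ for which Assumption 2 holds. Suppose that the corresponding supremum in $\omega$ does not tend to zero. Then there are $\tau_k\to0$ and unit vectors $u_k\to u$ such that the sets $\{x\in\mathcal X_l:|\nabla_\theta f_a\,u_k|<\tau_k\}$ have measure bounded below. Their limit superior has positive measure, and $\nabla_\theta f_a\,u=0$ on it. This contradicts Assumption 2. Dominated convergence now gives $\omega(\tau)\to0$.

Normalise $v$ as in Section B.5, and let $R=Dv(\theta)^{-1}$. Its entries have modulus at most $1$, and $|\det R|\ge\kappa^{-n}$. So some permutation $\pi$ has $|R_{\pi(j),j}|\ge\eta_0:=\kappa^{-n}/n!$ for all $j$. For $0<\eta<\eta_0$, let $I_j=\{i:|R_{ij}|>\eta\}$. This set contains $\pi(j)$.

Write $E(x,\theta)$ for the norm whose expectation is $\delta$. Suppose that $x\in\mathcal X_l$, that $\mathrm{Pa}_l(a)$ meets $I_j$, and that $\partial\hat f_a/\partial\hat\theta_j=0$. Let $u$ be column $j$ of $R$, restricted to $\mathrm{Pa}_l(a)$. Then $|u|>\eta$ and $|\nabla_\theta f_a\,u|\le E$. So either $E\ge\tau\eta$ or $|\nabla_\theta f_a\,u|<\tau|u|$. Markov's inequality gives
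$$\mathbb E\|\nabla_{\hat\theta}\hat f\|_0\ge\mathbb E\sum_jN_\theta(I_j)-n\,\omega(\tau)-\frac{dn\,\delta}{\tau\eta}.$$
By (2), it follows that
$$\gamma\,\mathbb P(|I_j|\ge2\text{ for some }j)\le\varepsilon+n\,\omega(\tau)+\frac{dn\,\delta}{\tau\eta}.$$

If every $I_j$ is a singleton, then $R$ is within $n\eta$ of a monomial matrix. The singular values of that matrix are within $n\eta$ of $[1/\kappa,1]$. Clipping them to this interval and inverting gives $\operatorname{dist}(Dv,\mathcal M)\le2n\kappa^2\eta$. Since $\gamma\le1$, we obtain
$$\int_\Theta\operatorname{dist}(Dv,\mathcal M)\le\frac C\gamma\Big(\eta+\max(\varepsilon,0)+\omega(\tau)+\frac\delta{\tau\eta}\Big).$$
Take $\eta=\sqrt{\delta/\tau}$, or let $\eta\to0$ if $\delta=0$. If $\sqrt{\delta/\tau}\ge\eta_0$, the claim is trivial for $C\ge1/\eta_0$. Theorem 2 and Step 2 of Section B.5 complete the proof. ∎

*Proof of Proposition 1.* We use the extension formula of McShane (1934). The function $g_a(x,\hat\theta)=f_a(x,v^{-1}(\hat\theta))$ is $L$-Lipschitz in $\hat\theta$ for the $\ell_\infty$ norm, with $L>0$ independent of $x$. Let $\{\hat\theta^k\}$ be a finite $\eta/(2L)$-net of $v(\Theta)$ in that norm. Where token $a$ has no parents, put $\hat f_a=g_a$. Elsewhere, put
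$$\hat f_a(x,\hat\theta)=\min_k\Big(g_a(x,\hat\theta^k)+L\|\hat\theta-\hat\theta^k\|_\infty\Big).$$
This function is $L$-Lipschitz and satisfies $g_a\le\hat f_a\le g_a+\eta$. It is piecewise affine in $\hat\theta$, and its gradient is one of the vectors $\pm Le_j$ almost everywhere. So each token uses at most one latent, and uses none where it has no parents. By Assumption 2, $\varepsilon\le0$. ∎
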